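\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\G}{\mathcal{G}}
\begin{document}

\title{Optimal stopping of Brownian motion via a normalised weighted stochastic mesh: the critical number of paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many paths $N$ the Weighted Stochastic Mesh (WSM) algorithm needs for $L$ stopping dates, once its weights are turned into transition probabilities by one additional backward pass. We answer this for $d$-dimensional Brownian motion, and hence for Black--Scholes models, with continuous rewards whose running maximum in modulus is integrable. As $L\to\infty$, the normalised algorithm is consistent for all such rewards if and only if $N/\kappa_L\to\infty$, where $\kappa_L=1$ for $d=1$, $\kappa_L=\log L$ for $d=2$, and $\kappa_L=L^{d/2-1}$ for $d\geq3$. If $N/\kappa_L\to0$, its mean tends to the expected pathwise maximum of the reward instead. The threshold lies far below the size $L^{d/2}$ under which the weights degenerate. In between, the weight of a typical node concentrates on its own successor, and the computed value is nevertheless correct in the limit.
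\end{abstract}

\section{Introduction}

In an optimal stopping problem one has to decide when to collect a reward without seeing the future. A simulation based algorithm stores trajectories whose future is known, and so it must keep this knowledge out of its decisions. The mesh method of Broadie and Glasserman~\cite{BG} does so by connecting every node of $N$ simulated trajectories to all nodes at the next date, with weights computed from the transition density. Its convergence for a fixed number $L$ of dates has been studied in \cite{AJ,AM,BG,DHOR}, and a large, slowly decaying upward bias is reported in \cite{AM}. For continuous time problems one has to let $L$ grow with $N$. Kusuoka and Morimoto~\cite{KM} obtained convergence of a mesh estimate along suitably chosen partitions. Belomestny, Kaledin and Schoenmakers~\cite{BKS} derived explicit complexity bounds for their Weighted Stochastic Mesh (WSM) algorithm. For a $d$-dimensional diffusion and a fixed accuracy, Proposition~10 in \cite{BKS} amounts, up to logarithmic factors, to
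\begin{equation}
N\asymp L^{d/2+2}\ \text{ paths and a cost of order }\ L^{d+5}. \label{eq:bks}
\end{equation}

There is an apparent barrier to improving \eqref{eq:bks} very much. With time step $h=1/L$, a node interacts only with nodes within a distance of order $\sqrt h$. If $N\ll L^{d/2}$, a typical node has no such neighbour, and the estimated conditional expectation is just the value at its own successor. This is the usual degeneracy of importance weights, see \cite{CD}. An error analysis which adds up one-step errors, as in \cite{BKS}, cannot pass this point. We ask whether the mesh itself can. \emph{How many paths are needed before the WSM weights hide the future of a trajectory?}

To pose the question properly we make one change to the algorithm. The WSM weights add up to one over the predecessors of a node, but not over its successors, so the recursion of \cite{BKS} does not reproduce constant rewards. The weights do define a Markov chain running backwards through the mesh. We solve the stopping problem for the same chain read forwards, and call this the normalised WSM (NWSM) algorithm. Its cost is of the same order as that of WSM. Put
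\begin{equation}
\gamma_L\defeq\begin{cases}\sqrt L,& d=1,\\ \log L,& d=2,\\ 1,& d\geq3,\end{cases}
\qquad
\kappa_L\defeq\gamma_L\,L^{d/2-1}=\begin{cases}1,& d=1,\\ \log L,& d=2,\\ L^{d/2-1},& d\geq3.\end{cases}
\label{eq:kappa}
\end{equation}
For Brownian motion and continuous rewards satisfying the integrability condition (AG) below, we prove that $\kappa_L$ is the critical number of paths (Theorems~\ref{thm:discr} and~\ref{thm:cont}). If $N/\kappa_L\to\infty$, the NWSM estimate converges to the true value. If $N/\kappa_L$ stays bounded, it is asymptotically biased already for a linear reward. If $N/\kappa_L\to0$, its mean tends to the value of a prophet who sees the whole trajectory. At a fixed accuracy the cost is thus of order $L$ for $d=1$, $L\log^2L$ for $d=2$ and $L^{d-1}$ for $d\geq3$. We do not determine the dependence on the accuracy.

The heuristic reason is that the future need not be hidden at every step. It is hidden as soon as the chain on the mesh has had a real choice between two trajectories which then move apart. Close encounters occur at about $NL^{1-d/2}$ dates. The same two trajectories meet about $\gamma_L$ times before they separate, which leaves $N/\kappa_L$ effective choices. The main work is to justify this count, because the trajectory followed by the chain and the encounters along it depend on each other.

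The backward chain is known in particle smoothing, see Del Moral, Doucet and Singh~\cite{DDS} and Douc et al.~\cite{DGMO}. Its unbiasedness and the associated martingale decomposition are in \cite{DDS}, and our forward description of it is close in spirit to the conditional particle filters of \cite{ADH}. The bounds in \cite{DDS,DGMO} that are uniform in the number of steps rest on mixing assumptions which fail here. A different, row-wise normalisation of mesh weights is used in \cite{BSZ}. The scale \eqref{eq:kappa} is the constant mean free path scale for coagulating Brownian particles of radius $\sqrt h$, see \cite{HR2,HR3,LN}. Our variance estimates borrow the forward--backward decomposition of Lyons and Zheng~\cite{LZ} and the $H_{-1}$ method of Kipnis and Varadhan~\cite{KV}. All the facts we need from these sources are proved below.

Section~\ref{sec:discr} describes the algorithm and shows that a large multiple of $\kappa_L$ paths suffices. Section~\ref{sec:cont} treats the continuous time limit and the converse. Examples are given in Section~\ref{sec:ex}, and the proofs follow in Section~\ref{sec:proofs}.

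\section{Discrete time optimal stopping problems}
\label{sec:discr}

Let $X$ be a standard Brownian motion in $\mathbb{R}^d$ with $X_0=0$. By scaling we take the time horizon to be $1$. Throughout, the reward satisfies the following assumption.
\begin{description}
\item[(AG)] The function $g:[0,1]\times\mathbb{R}^d\to\mathbb{R}$ is continuous and
\[
\|g\|_\ast\defeq\E\Bigl[\max_{0\leq t\leq1}|g(t,X_t)|\Bigr]<\infty .
\]
\end{description}
For $L\geq2$ set $h=1/L$, $Z_l=X_{lh}$ and $g_l=g(lh,\cdot)$. We write $p(y|x)$ for the Gaussian one-step density of $Z$, and $P\varphi(x)=\int\varphi(y)p(y|x)\,dy$. The quantity to be computed is
\[
U_0\defeq\sup_\tau\E[g_\tau(Z_\tau)],
\]
where $\tau$ runs through the stopping times with values in $\{0,\ldots,L\}$.

The mesh consists of $N\geq2$ independent copies $Z^{(1)},\ldots,Z^{(N)}$ of $Z$, and $\G_l$ denotes the $\sigma$-algebra they generate up to date $l$. The weights of \cite{BG,BKS} form the matrices $w^l$, $0\leq l<L$, with entries
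\begin{equation}
w^l_{ij}\defeq\frac{p(Z^{(j)}_{l+1}|Z^{(i)}_l)}{\sum_{n=1}^Np(Z^{(j)}_{l+1}|Z^{(n)}_l)},
\qquad\text{so that}\quad\sum_{i=1}^Nw^l_{ij}=1. \label{eq:w}
\end{equation}
The NWSM algorithm starts from $m_L(j)=1$ and $\widehat U_L(j)=g_L(Z_L^{(j)})$. For $l=L-1,\ldots,0$ it computes
\begin{align}
m_l(i)&=\sum_{j=1}^Nw^l_{ij}\,m_{l+1}(j),\label{eq:m}\\
\widehat U_l(i)&=\max\Bigl\{g_l(Z_l^{(i)}),\ \sum_{j=1}^N\frac{w^l_{ij}\,m_{l+1}(j)}{m_l(i)}\,\widehat U_{l+1}(j)\Bigr\}.\label{eq:alg}
\end{align}
Since $w^0_{ij}=1/N$, the output $\widehat U_0=\widehat U_0(i)$ does not depend on $i$. Replacing every $m_l(i)$ by $1$ gives the WSM recursion without truncation.

Given the mesh, let $I=(I_0,\ldots,I_L)$ be a random sequence of indices with law
\begin{equation}
\Q(I_0=i_0,\ldots,I_L=i_L)\defeq\frac1N\prod_{l=0}^{L-1}w^l_{i_li_{l+1}},
\qquad\text{and put}\quad Y_l\defeq Z_l^{(I_l)}. \label{eq:Q}
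\end{equation}
We write $\Q[\,\cdot\,]$ for expectation given the mesh, while $\Prob$ and $\E$ refer to the joint law of the mesh and $I$. Under $\Q$ the index $I_L$ is uniform, and $I$ moves backwards with transition probabilities \eqref{eq:w}. Summation in \eqref{eq:Q} shows that $\Q(I_l=i)=m_l(i)/N$, and that $I$ is also a forward Markov chain whose transition probabilities are the weights in \eqref{eq:alg}. Hence
\begin{equation}
\widehat U_0=\max_\tau\Q[g_\tau(Y_\tau)], \label{eq:rep}
\end{equation}
where $\tau$ runs through the stopping times of $I$. These may depend on the entire mesh, which is the source of the bias.

\subsection{Cost estimation}

Let $c_f^{(d)}$ be the cost of one evaluation of $p$ or $g$. Forming the matrices \eqref{eq:w} costs $O(N^2Lc_f^{(d)})$. Each of the recursions \eqref{eq:m} and \eqref{eq:alg} takes one matrix-vector product per date. The total cost is therefore of order $N^2Lc_f^{(d)}$, as for WSM.

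\subsection{Error and complexity analysis}

From now on $c$ and $C$ denote positive constants which depend only on $d$ and may change from line to line. When a date $l$ is fixed we abbreviate
\begin{gather*}
x_i=Z_l^{(i)},\qquad p_i(y)=p(y|x_i),\\
a_i(y)=\frac{p_i(y)}{\sum_np_n(y)},\qquad \beta_{ij}=\int p_i(y)a_j(y)\,dy.
\end{gather*}
Note that $p_ia_j=p_ja_i$. Thus $\beta$ is a symmetric stochastic matrix, and $\beta_{ij}=\E[w^l_{ij}|\G_l]$. Moreover
\begin{equation}
\beta_{ij}\leq\int\frac{p_ip_j}{p_i+p_j}\leq\frac12\int\sqrt{p_ip_j}=\frac12\,e^{-|x_i-x_j|^2/(8h)},\qquad i\neq j. \label{eq:beta}
\end{equation}
For $k\leq l$ let $W^{k,l}=w^kw^{k+1}\cdots w^{l-1}$, with $W^{k,k}$ the identity matrix. This matrix is $\G_l$-measurable, and $W^{k,l}_{ij}=\Q(I_k=i|I_l=j)$.

We first show that the mesh and $I$ can be generated together, forwards in time.

\begin{prop}
\label{prop:forward}
Under $\Prob$ the sequence $S_l=(I_l,Z_l^{(1)},\ldots,Z_l^{(N)})$ is a Markov chain with the following transition from $S_l=(i,x_1,\ldots,x_N)$:
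\begin{enumerate}
\item draw $y$ from $p_i$;
\item draw $j$ with probability $a_j(y)$, and set $I_{l+1}=j$ and $Z^{(j)}_{l+1}=y$;
\item for $n\neq j$, draw $Z^{(n)}_{l+1}$ independently from $p_n$.
\end{enumerate}
The process $Y$ has the law of $Z$. Each $I_l$ is uniform and independent of $\G_l$, and
\begin{equation}
\Prob(I_k=i,\,I_l=j\,|\,\G_l)=W^{k,l}_{ij}/N,\qquad k\leq l. \label{eq:pair}
\end{equation}
\end{prop}

We also need an auxiliary moment bound in which the number of steps does not appear.

\begin{prop}
\label{prop:var}
Let $k\leq l$, let $\mu$ be a bounded $\G_k$-measurable row vector, and let $\varphi$ be a Borel function of at most linear growth. Then $\xi=\sum_j(\mu W^{k,l})_j\,\varphi(Z_l^{(j)})$ satisfies
\begin{align}
\E[\xi|\G_k]&=\sum_i\mu_i\,(P^{l-k}\varphi)(Z_k^{(i)}),\label{eq:mean}\\
\Var[\xi|\G_k]&\leq4\sum_i\mu_i^2\,(P^{l-k}\varphi^2)(Z_k^{(i)}).\label{eq:var}
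\end{align}
The identity \eqref{eq:mean} also holds for $\varphi$ of polynomial growth.
\end{prop}

The central quantity of the analysis is
\[
\pi_{k,l}\defeq W^{k,l}_{I_kI_l}\in(0,1].
\]
It is the probability that an independent backward chain started from node $I_l$ arrives at $I_k$. So it is small when the node at date $l$ no longer identifies the node at date $k$. Let $\chi_l$ be the indicator of an encounter at date $l$, that is, of the event that $|Z_l^{(j)}-Y_l|\leq\sqrt h$ for some $j\neq I_l$. The next proposition says that $\pi_{k,l}$ cannot stay large during much more than $\gamma_L$ encounters.

\begin{prop}
\label{prop:budget}
For all $N\geq2$ and $0\leq k<L$,
\[
\E\Bigl[\,\sum_{l=k}^{L-1}\pi_{k,l}\,\chi_l\Bigr]\leq C\gamma_L .
\]
\end{prop}

On the other hand, encounters are frequent.

\begin{prop}
\label{prop:enc}
Put $b=\min\{1,Nh^{d/2}\}$. For $0\leq k<k+n\leq L$ and $x>0$,
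\[
\Prob\Bigl(\,\sum_{l=k+1}^{k+n}\chi_l<x\,nb\Bigr)\leq C\Bigl(\sqrt x+\frac{\gamma_L}{x^2\,nb}\Bigr).
\]
\end{prop}

Together these estimates show that the transitions of the mesh over many steps are accurate, even if its single steps are not.

\begin{prop}
\label{prop:block}
Let $0\leq k\leq k+n<k'\leq L$, and let $\varphi$ be $1$-Lipschitz with $|\varphi|\leq1$. Then
\begin{equation}
\E\Bigl|\Q[\varphi(Y_{k'})|I_k]-(P^{k'-k}\varphi)(Y_k)\Bigr|\leq\sqrt{dnh}+6\sqrt{\E[\pi_{k,k+n+1}]}. \label{eq:block}
\end{equation}
If $n\geq1$, then moreover
\begin{equation}
\E[\pi_{k,k+n+1}]\leq C\Bigl(\frac{\delta}{nh}\Bigr)^{1/5},\qquad\text{where}\quad
\delta\defeq\frac{\kappa_L}{N}+\frac{\gamma_L}{L}. \label{eq:forget}
\end{equation}
\end{prop}

This leads to our first main result.

\begin{thm}
\label{thm:discr}
Assume (AG). For every $\varepsilon>0$ there is $\lambda=\lambda(\varepsilon,d,g)<\infty$ such that
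\[
\E\bigl[|\widehat U_0-U_0|\bigr]\leq\varepsilon\qquad\text{for all }L,N\geq2\text{ with }N\geq\lambda\kappa_L .
\]
\end{thm}

\begin{cor}
\label{cor:cost}
Under (AG), the NWSM algorithm computes $U_0$ with accuracy $\varepsilon$ at a cost of at most $C(\varepsilon,d,g)\,c_f^{(d)}L\kappa_L^2$, with a constant that does not depend on $L$.
\end{cor}

\section{Continuous time optimal stopping for Brownian motion}
\label{sec:cont}

We now let $L\to\infty$ with $N=N(L)$. There are two natural candidates for the limit of $\widehat U_0$:
\[
U_0^\star\defeq\sup_\tau\E[g(\tau,X_\tau)]\qquad\text{and}\qquad
U_0^{\max}\defeq\E\Bigl[\max_{0\leq t\leq1}g(t,X_t)\Bigr],
\]
where $\tau$ runs through the stopping times of $X$ with values in $[0,1]$. The first is the value of the continuous time problem and the second is the prophet's value.

For $0<t<1$ let $B_t$ be the event that $I_l$ is not constant on $\lceil tL\rceil\leq l\leq L$. Outside $B_t$ the chain follows one stored trajectory from time $t$ on.

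\begin{prop}
\label{prop:switch}
There is a finite function $\omega_d$ on $(0,1)$, with $\omega_d(t)\to0$ as $t\nearrow1$, such that the following holds. If $L\to\infty$ and $\limsup N/\kappa_L\leq\lambda<\infty$, then
\[
\limsup\Prob(B_t)\leq\lambda\,\omega_d(t),\qquad0<t<1 .
\]
\end{prop}

\begin{thm}
\label{thm:cont}
Assume (AG), and consider any sequence of pairs $(L,N)$ with $L\to\infty$ and $N\geq2$.
\begin{itemize}
\item[(i)] If $N/\kappa_L\to\infty$, then $\E\bigl[|\widehat U_0-U_0^\star|\bigr]\to0$.
\item[(ii)] If $N/\kappa_L\to0$, which requires $d\geq2$, then
\[
\E\Bigl|\widehat U_0-\frac1N\sum_{n=1}^N\max_{0\leq l\leq L}g_l(Z_l^{(n)})\Bigr|\to0,
\qquad\text{and so}\quad\E[\widehat U_0]\to U_0^{\max}.
\]
\item[(iii)] If $N/\kappa_L$ is bounded and $g(t,x)$ is the first coordinate of $x$, then
\[
\liminf\E[\widehat U_0]>0=U_0^\star .
\]
\end{itemize}
Consequently, $\widehat U_0\to U_0^\star$ in $L^1$ for every reward satisfying (AG) if and only if $N/\kappa_L\to\infty$.
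\end{thm}

\paragraph{Discussion}

The difference $Z_l^{(1)}-Z_l^{(2)}$ is centred Gaussian with variance $2lh$ in each coordinate. So \eqref{eq:beta} gives
\begin{equation}
\E[1-w^l_{11}]=\E\Bigl[\sum_{j\neq1}w^l_{1j}\Bigr]\leq\frac N2\Bigl(1+\frac l2\Bigr)^{-d/2}. \label{eq:diag}
\end{equation}
Suppose that $\kappa_L\ll N\ll L^{d/2}$. By \eqref{eq:diag}, at every positive time a given row of $w^l$ tends in mean to the corresponding row of the identity matrix. If all these matrices were exactly the identity, the algorithm would return the average of the pathwise maxima. By Theorem~\ref{thm:cont}(i), the rare off-diagonal weights remove the whole of this bias.

Table~\ref{tab} compares the resulting costs with \eqref{eq:bks}. The gain concerns the dependence on $L$ in a given dimension. It does not lower the semi-tractability index $2$ found in \cite{BKS}. Indeed, with the choice $L\asymp\varepsilon^{-2}$ made there, Theorem~\ref{thm:cont}(iii) forces $N^2L\gg\varepsilon^{-2(d-1)}$ for $d\geq3$. Note also that the bounds of \cite{BKS} cover Euler schemes for more general diffusions, which we do not treat.

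\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
& $d=1$ & $d=2$ & $d\geq3$\\
\hline
WSM, paths sufficient by \cite{BKS} & $L^{5/2}$ & $L^3$ & $L^{d/2+2}$\\
NWSM, critical number of paths & $1$ & $\log L$ & $L^{d/2-1}$\\
\hline
WSM, cost bound of \cite{BKS} & $L^6$ & $L^7$ & $L^{d+5}$\\
NWSM, cost & $L$ & $L\log^2L$ & $L^{d-1}$\\
\hline
\end{tabular}
\end{center}
\caption{Orders in $L$ at a fixed accuracy. Logarithmic factors are omitted in the WSM rows only.\label{tab}}
\end{table}

\section{Examples}
\label{sec:ex}

Consider $d$ Black--Scholes assets with an invertible volatility matrix. After rescaling time, the price vector is $\Psi_t(X_t)$, where each $\Psi_t$ is a diffeomorphism from $\mathbb{R}^d$ onto $(0,\infty)^d$. Its transition density differs from $p$ by a Jacobian which depends only on the arrival point and cancels in \eqref{eq:w}. A discounted continuous payoff of polynomial growth in the prices satisfies (AG). So Theorem~\ref{thm:discr} and Theorem~\ref{thm:cont}(i),(ii) apply to the mesh built directly from simulated prices.

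For the American put on one asset, which is the test problem of \cite{BKS}, the NWSM error relative to the Bermudan price therefore tends to zero as $N\to\infty$, uniformly in the number of exercise dates. For a max-call on two assets, $N\asymp\log^2L$ paths give the American price in the limit, whereas $N\asymp\sqrt{\log L}$ paths give the expected maximum of the discounted payoff. For three assets the change takes place at $N\asymp\sqrt L$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:forward}}

By \eqref{eq:Q}, the joint density of the mesh and $I$ is $1/N$ times a product of one factor for each step. With $I_l=i$, $I_{l+1}=j$ and $Z^{(n)}_{l+1}=y_n$, this factor is
\[
a_i(y_j)\prod_np_n(y_n)=p_i(y_j)\,a_j(y_j)\prod_{n\neq j}p_n(y_n).
\]
The right-hand side is a probability density in $(j,y_1,\ldots,y_N)$, namely that of the stated transition. This proves the first claim. By step~1 of the transition, $Y$ has the law of $Z$.

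Integrating out the steps after date $l$ leaves
\[
\Prob(I_0=i_0,\ldots,I_l=i_l\,|\,\G_l)=\frac1N\prod_{k<l}w^k_{i_ki_{k+1}}.
\]
Since the columns of each $w^k$ sum to one, the remaining claims follow by summation.

\subsection{Proof of Proposition~\ref{prop:var}}

For $k\leq n\leq l$ put $\mu^n=\mu W^{k,n}$, $u_n=P^{l-n}\varphi$ and $f_n(i)=\mu^n_i\,u_n(Z_n^{(i)})$. Thus $\xi=\sum_jf_l(j)$.

Fix $n<l$ and condition on $\G_n$. On $\{1,\ldots,N\}\times\mathbb{R}^d$ consider the measure $\nu(\{i\},dy)=p_i(y)\,dy$, with $L^2$-norm $\|\cdot\|$, and the function $\psi(i,y)=\mu^n_i\,u_{n+1}(y)$. The orthogonal projection of $\psi$ onto the functions of $i$ is $f_n$. Its projection onto the functions of $y$ is
\[
F(y)=\sum_ia_i(y)\,\mu^n_i\,u_{n+1}(y),\qquad\text{and}\qquad f_{n+1}(j)=F(Z^{(j)}_{n+1}).
\]
Therefore
\[
\E\Bigl[\sum_jf_{n+1}(j)\Big|\G_n\Bigr]=\int F\,d\nu=\int\psi\,d\nu=\sum_if_n(i).
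\]
So $\sum_if_n(i)$ is a martingale in $n$. This gives \eqref{eq:mean} for every $\varphi$ of polynomial growth.

The points $Z^{(j)}_{n+1}$ are conditionally independent. Using this and then Pythagoras' theorem for both projections, we get
\begin{align*}
\Var\Bigl[\sum_jf_{n+1}(j)\Big|\G_n\Bigr]&\leq\|F-f_n\|^2\leq2\|F-\psi\|^2+2\|\psi-f_n\|^2\\
&=4\|\psi-f_n\|^2+2\|f_n\|^2-2\|F\|^2 .
\end{align*}
Now take expectations given $\G_k$ and sum over $n$. We have $\|f_n\|^2=\sum_if_n(i)^2$ and $\|F\|^2=\E[\sum_jf_{n+1}(j)^2|\G_n]$. So the last two terms telescope to at most $2\sum_i\mu_i^2u_k^2(Z_k^{(i)})$. For the first term,
\[
\|\psi-f_n\|^2=\sum_j(\mu^n_j)^2\,(Pu_{n+1}^2-u_n^2)(Z_n^{(j)}),
\qquad(\mu_j^n)^2\leq\sum_i\mu_i^2\,W^{k,n}_{ij},
\]
the inequality being Jensen's. Since $Pu_{n+1}^2-u_n^2\geq0$, we may insert it and apply \eqref{eq:mean} to the vector $(\mu_i^2)$. The sum over $n$ telescopes again, and
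\[
\sum_{n=k}^{l-1}\E\bigl[\|\psi-f_n\|^2\,\big|\,\G_k\bigr]\leq\sum_i\mu_i^2\,(P^{l-k}\varphi^2-u_k^2)(Z_k^{(i)}).
\]
Adding the two contributions gives \eqref{eq:var}.

\subsection{Proof of Proposition~\ref{prop:budget}}

\emph{Step 1: a test function.} Let $H$ be a smooth nondecreasing function on $[0,\infty)$ which is constant near $0$ and, for $r\geq2$, is given by
\[
H(r)=\begin{cases}r+1/r,&d=1,\\ \log r+1/r,&d=2,\\ -r^{-1/2},&d\geq3.\end{cases}
\]
The function $\Phi(z)=H(|z|)$ has bounded gradient and bounded Laplacian. A direct computation gives $\Delta\Phi(z)\geq|z|^{-3}/4$ for $|z|\geq2$. Let $\zeta$ be $\sqrt2$ times a standard Gaussian vector. For all sufficiently large $|z|$,
\begin{align*}
\E[\Phi(z+\zeta)]-\Phi(z)&=\int_0^1\E[\Delta\Phi(z+\sqrt s\,\zeta)]\,ds\\
&\geq2c|z|^{-3}-C\,\Prob(|\zeta|>|z|/2)\geq c|z|^{-3}.
\end{align*}
For $R\geq2$ put $\Gamma=(\Phi-H(R))^+$. Then $\Gamma(z)=0$ for $|z|\leq R$, and $\Gamma(z)\leq C(1+|z|)$ uniformly in $R$. Moreover $\Gamma\geq\Phi-H(R)$, with equality for $|z|>R$. We can therefore fix $R=R(d)$ so large that
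\begin{equation}
\E[\Gamma(z+\zeta)]-e^{-|z|^2/64}\sqrt{\E[\Gamma(z+\zeta)^2]}\geq\Gamma(z),\qquad|z|>R. \label{eq:sub}
\end{equation}
The form of $H$ also gives
\begin{equation}
\Gamma\Bigl(\frac{x-x'}{\sqrt h}\Bigr)\leq C\gamma_L(1+|x|)(1+|x'|),\qquad x,x'\in\mathbb{R}^d. \label{eq:growth}
\end{equation}

\emph{Step 2: a functional of pairs of nodes.} Fix an index $i_0$, put $\mu^l_j=W^{k,l}_{i_0j}\geq0$, and define
\[
D_l=\sum_{j\neq j'}\mu^l_j\,\mu^l_{j'}\,\Gamma\Bigl(\frac{Z_l^{(j)}-Z_l^{(j')}}{\sqrt h}\Bigr),\qquad k\leq l\leq L.
\]
Then $D_k=0$. By \eqref{eq:growth} and Proposition~\ref{prop:var} with $\varphi(x)=1+|x|$,
\begin{align}
\E[D_L]&\leq C\gamma_L\,\E\Bigl[\Bigl(\sum_j\mu^L_j(1+|Z_L^{(j)}|)\Bigr)^2\Bigr]\nonumber\\
&\leq5C\gamma_L\,\E[(1+|X_1|)^2]. \label{eq:DL}
\end{align}
We have $\mu^{l+1}_j=\sum_i\mu^l_i\,a_i(Z^{(j)}_{l+1})$. Conditional independence of $Z^{(j)}_{l+1}$ and $Z^{(j')}_{l+1}$ for $j\neq j'$, together with $p_ja_i=p_ia_j$, yields
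\begin{equation}
\E[D_{l+1}|\G_l]=\sum_{i,i'}\mu^l_i\,\mu^l_{i'}\,J_{ii'}, \label{eq:J}
\end{equation}
where
\begin{gather*}
J_{ii'}=\iint p_i(y)\,p_{i'}(y')\,\bigl(1-\theta(y,y')\bigr)\,\Gamma\Bigl(\frac{y-y'}{\sqrt h}\Bigr)\,dy\,dy'\geq0,\\
\theta(y,y')=\sum_ja_j(y)\,a_j(y')\in[0,1].
\end{gather*}

\emph{Step 3: the terms with $i\neq i'$.} Let $z=(x_i-x_{i'})/\sqrt h$. We claim that $J_{ii'}\geq\Gamma(z)$. This is clear if $|z|\leq R$, so let $|z|>R$. Every $x_j$ is at distance at least $|x_i-x_{i'}|/2$ from $x_i$ or from $x_{i'}$. Split the following sum accordingly, bound one factor by \eqref{eq:beta}, and sum the other factor to at most one:
\[
\iint p_i(y)\,p_{i'}(y')\,\theta(y,y')\,dy\,dy'=\sum_j\beta_{ij}\beta_{i'j}\leq e^{-|z|^2/32}.
\]
Under $p_i\otimes p_{i'}$ the vector $(y-y')/\sqrt h$ has the law of $z+\zeta$. Since $\theta^2\leq\theta$, the Cauchy--Schwarz inequality shows that $J_{ii'}$ is at least the left-hand side of \eqref{eq:sub}. This proves the claim.

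\emph{Step 4: the terms with $i=i'$.} Let $\chi_l(i)$ be the indicator that $|x_j-x_i|\leq\sqrt h$ for some $j\neq i$, so that $\chi_l=\chi_l(I_l)$. Suppose that such a $j$ exists and that $|y-x_i|\leq\sqrt h$. Then both $p_i(y)$ and $p_j(y)$ are at least $e^{-2}(2\pi h)^{-d/2}$, hence at least $e^{-2}p_n(y)$ for every $n$. At least one of $i,j$ differs from any given $n$, so for all $y'$
\[
\theta(y,y')\leq\max_na_n(y)\leq(1+e^{-2})^{-1}.
\]
Restrict the integral $J_{ii}$ to $|y-x_i|\leq\sqrt h$ and rescale by $\sqrt h$. This gives $J_{ii}\geq c\,\chi_l(i)$.

\emph{Step 5: summation.} By \eqref{eq:J} and Steps 3 and 4,
\[
\E[D_{l+1}|\G_l]\geq D_l+c\sum_j(\mu^l_j)^2\chi_l(j).
\]
Sum over $l$, use \eqref{eq:DL}, and average over $i_0$ to obtain
\[
\sum_{l=k}^{L-1}\frac1N\sum_{i_0,j}\E\bigl[(W^{k,l}_{i_0j})^2\chi_l(j)\bigr]\leq C\gamma_L .
\]
By \eqref{eq:pair} the $l$-th summand equals $\E[\pi_{k,l}\chi_l]$.

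\subsection{Proof of Proposition~\ref{prop:enc}}

Put $r=\min\{\sqrt h,N^{-1/d}\}$, so that $Nr^d=b$. For $l\geq1$ let $O_l$ be the ball with centre $Y_l$ and radius $r\sqrt{lh}\leq\sqrt h$. Let $\chi_l'\leq\chi_l$ be the indicator that $Z_l^{(j)}\in O_l$ for some $j\neq I_l$. Since $I_l$ is independent of $\G_l$,
\[
\bar\chi_l\defeq\E[\chi_l'|I_l,Y_l]=1-(1-q_l)^{N-1}.
\]
Here $q_l$ is the standard Gaussian measure of the ball of radius $r$ around $\eta_l=Y_l/\sqrt{lh}$, and $\eta_l$ is itself standard Gaussian. As $r\leq1$,
\[
c\,r^de^{-3|\eta_l|^2/4}\leq q_l\leq Cr^d .
\]

\emph{Step 1: the conditional means.} Since $b\leq1$, we have $\bar\chi_l\geq c\,b\,e^{-3|\eta_l|^2/4}$, and so $\E[\bar\chi_l^{-1/2}]\leq Cb^{-1/2}$. In this proof all sums over $l$ run from $k+1$ to $k+n$. By convexity $\E[(\sum_l\bar\chi_l)^{-1/2}]\leq C(nb)^{-1/2}$, and Markov's inequality gives
\begin{equation}
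\Prob\Bigl(\sum_l\bar\chi_l<2x\,nb\Bigr)\leq C\sqrt x. \label{eq:means}
\end{equation}
Put $V_l=\chi_l'-\bar\chi_l$. In view of \eqref{eq:means} and Chebyshev's inequality, it remains to prove that
\begin{equation}
\E\Bigl[\Bigl(\sum_lV_l\Bigr)^2\Bigr]\leq C\,nb\,\gamma_L. \label{eq:fluct}
\end{equation}

\emph{Step 2: forward and backward martingales.} Let
\[
A_l=\bigl(I_l,\,Y_l,\,(Z^{(j)}_{l-1})_{j\neq I_l}\bigr)
\]
be the state reached after steps 1 and 2 of the transition from $S_{l-1}$ in Proposition~\ref{prop:forward}. Step~3 of that transition depends only on $A_l$, so $S_0,A_1,S_1,A_2,\ldots$ is a Markov chain. On square integrable functions of $S_l$, with inner product $\langle\cdot,\cdot\rangle$, define the self-adjoint operator
\[
K_lu=\E\bigl[\,\E[u|A_l]\,\big|\,S_l\bigr].
\]
Given $(I_l,Y_l)$, the pairs $(Z^{(j)}_{l-1},Z^{(j)}_l)$, $j\neq I_l$, are independent copies of $(Z_{l-1},Z_l)$, again because $I_l$ is independent of $\G_l$. Hence $K_l$ keeps $(I_l,Y_l)$ fixed and moves each of the other points independently, by one Brownian bridge step backwards and one Brownian step forwards. From $z$, this move is Gaussian with mean $\rho z$ and variance $(1-\rho^2)lh$ per coordinate, where $\rho=1-1/l$. This is Mehler's kernel, which has eigenvalue $\rho^m$ on the Hermite polynomials of degree $m$. Consequently
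\begin{equation}
0\leq K_l\leq\rho\quad\text{on the functions with zero mean given }(I_l,Y_l). \label{eq:gap}
\end{equation}
The series $u_l=\sum_{m\geq0}K_l^mV_l$ therefore converges in $L^2$, and
\[
V_l=u_l-K_lu_l=\bigl(u_l-\E[u_l|A_l]\bigr)+\bigl(\E[u_l|A_l]-K_lu_l\bigr).
\]
Both brackets are functions of $(A_l,S_l)$. By the Markov property, the first has mean zero given $S_0,\ldots,S_{l-1},A_l$, and the second has mean zero given $S_l,A_{l+1},\ldots,S_L$. So each of the two families is orthogonal in $l$. The first bracket has second moment $\langle u_l,(1-K_l)u_l\rangle=\langle u_l,V_l\rangle$. The second has second moment $\langle u_l,K_l(1-K_l)u_l\rangle\leq\langle u_l,V_l\rangle$. Thus
\begin{equation}
\E\Bigl[\Bigl(\sum_lV_l\Bigr)^2\Bigr]\leq4\sum_l\sum_{m\geq0}\langle V_l,K_l^mV_l\rangle
\leq8\sum_l\sum_{m=0}^{l-1}\langle V_l,K_l^mV_l\rangle. \label{eq:kv}
\end{equation}
The last inequality uses $\langle V_l,K_l^{m+l}V_l\rangle\leq\rho^l\langle V_l,K_l^mV_l\rangle$, which follows from \eqref{eq:gap}, and $\rho^l\leq e^{-1}$.

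\emph{Step 3: return probabilities.} Given $Y_l$, let $q_{l,m}$ be the probability that a point with the law of $Z_l$ lies in $O_l$ both initially and after $m$ Mehler moves. By independence of the $N-1$ points,
\[
\langle V_l,K_l^mV_l\rangle=\E\bigl[(1-2q_l+q_{l,m})^{N-1}-(1-q_l)^{2(N-1)}\bigr]\leq N\,\E[q_{l,m}].
\]
For $1\leq m<l$, the variance of $m$ moves is $(1-\rho^{2m})lh\geq mh/2$ per coordinate. The radius of $O_l$ is at most $\sqrt h$. Hence
\[
q_{l,m}\leq Cq_l\,(1+m)^{-d/2}\leq Cr^d(1+m)^{-d/2},\qquad0\leq m<l.
\]
Finally $Nr^d=b$ and $\sum_{m<L}(1+m)^{-d/2}\leq C\gamma_L$. So \eqref{eq:kv} implies \eqref{eq:fluct}.

\subsection{Proof of Proposition~\ref{prop:block}}

Write $s=k+n$.

\emph{Proof of \eqref{eq:forget}.} Condition on the mesh, on $I_k=i_0$ and on $I_{s+1}$. Then $I_{s+1},I_s,\ldots,I_k$ is a Markov chain which moves from $j$ at date $l+1$ to $i$ at date $l$ with probability
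\[
W^{k,l}_{i_0i}\,w^l_{ij}\big/W^{k,l+1}_{i_0j}.
\]
Since $\sum_iw^l_{ij}=1$, the sequence $1/\pi_{k,l}=1/W^{k,l}_{i_0I_l}$ is a positive supermartingale as $l$ decreases. Put $\pi_{\min}=\min_{k<l\leq s}\pi_{k,l}$. By the maximal inequality, the conditional probability of $\{\pi_{\min}\leq v\,\pi_{k,s+1}\}$ is at most $v$. Integrating over $v\in(0,1)$ gives
\[
\E[\pi_{k,s+1}]\leq2\,\E[\pi_{\min}].
\]
Let $\Lambda=\sum_{l=k+1}^s\chi_l$ and $\Theta=nb/\gamma_L$. By Propositions~\ref{prop:budget} and~\ref{prop:enc},
\begin{align*}
\E[\pi_{\min}]&\leq\Prob(\Lambda<x\,nb)+\frac1{x\,nb}\,\E\Bigl[\sum_{l=k+1}^s\pi_{k,l}\chi_l\Bigr]\\
&\leq C\Bigl(\sqrt x+\frac1{x^2\Theta}+\frac1{x\Theta}\Bigr).
\end{align*}
If $\Theta\geq1$, the choice $x=\Theta^{-2/5}$ gives $\E[\pi_{\min}]\leq C\Theta^{-1/5}$. If $\Theta<1$, this bound is trivial. It remains to note that $nh/\Theta=\max\{\gamma_L/L,\ \kappa_L/N\}\leq\delta$.

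\emph{Proof of \eqref{eq:block}.} Put $\varphi_i=\varphi-(P^{k'-k}\varphi)(Z_k^{(i)})$. This function is $\G_k$-measurable and $|\varphi_i|\leq2$. Since $\Q(I_k=i,I_{k'}=j)=W^{k,k'}_{ij}m_{k'}(j)/N$, the left-hand side of \eqref{eq:block} equals $N^{-1}\sum_i\E|\xi_i|$, where
\[
\xi_i=\sum_jW^{k,k'}_{ij}\,\varphi_i(Z^{(j)}_{k'})\,m_{k'}(j).
\]
Let $e_i(l)=\E[\sum_j(W^{k,l}_{ij})^2]$. By Jensen's inequality and \eqref{eq:mean}, $e_i(l)$ is nonincreasing in $l$. By \eqref{eq:pair}, $N^{-1}\sum_ie_i(l)=\E[\pi_{k,l}]$.

The numbers $m_{k'}(j)$ are the row sums of $W^{k',L}$. So \eqref{eq:mean} gives
\[
\xi_i^l\defeq\E[\xi_i|\G_l]=\sum_jW^{k,l}_{ij}\,(P^{k'-l}\varphi_i)(Z_l^{(j)}),\qquad k\leq l\leq k'.
\]
Apply \eqref{eq:var} between the dates $k'$ and $L$ with the constant function $1$, and between $s+1$ and $k'$ with the function $\varphi_i$. This yields
\[
\E[(\xi_i-\xi_i^{k'})^2]\leq16\,e_i(k'),\qquad\E[(\xi_i^{k'}-\xi_i^{s+1})^2]\leq16\,e_i(s+1).
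\]
Given $\G_s$, the $j$-th summand of $\xi_i^{s+1}$ is a function of $Z^{(j)}_{s+1}$ alone. The summands are thus conditionally independent, and $\E[(\xi_i^{s+1}-\xi_i^s)^2]\leq4\,e_i(s+1)$. The three increments are orthogonal, so $\E[(\xi_i-\xi_i^s)^2]\leq36\,e_i(s+1)$. Hence
\[
\frac1N\sum_i\E|\xi_i-\xi_i^s|\leq6\sqrt{\E[\pi_{k,s+1}]}.
\]
Finally, the function $u=P^{k'-s}\varphi$ is $1$-Lipschitz. By \eqref{eq:pair}, and because $Y$ has the law of $Z$,
\[
\frac1N\sum_i\E|\xi_i^s|\leq\E\bigl|u(Y_s)-(P^nu)(Y_k)\bigr|\leq\sqrt{\E[(u(Y_s)-u(Y_k))^2]}\leq\sqrt{dnh}.
\]

\subsection{Proof of Theorem~\ref{thm:discr}}

\emph{Step 1: reduction to Lipschitz rewards.} If $g$ is replaced by $g'$, then by \eqref{eq:rep} the estimate $\widehat U_0$ changes by at most $\Q[\max_l|g_l-g'_l|(Y_l)]$. By Proposition~\ref{prop:forward} this has expectation at most $\|g-g'\|_\ast$. The value $U_0$ also changes by at most $\|g-g'\|_\ast$. Truncate $g$, and approximate the truncation locally uniformly by Lipschitz functions with the same bound. Dominated convergence shows that $\|g-g'\|_\ast$ can be made arbitrarily small with $g'$ bounded and Lipschitz. After multiplication by a positive constant we may thus assume that $|g|\leq1$ and that $g$ is $1$-Lipschitz.

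\emph{Step 2: a coarse set of dates.} Let $0=k_0<\cdots<k_M=L$. Let $U_0^\circ$ and $\widehat U_0^\circ$ be the values of the true problem and of the problem \eqref{eq:rep} when stopping is allowed at these dates only. The mesh and the law $\Q$ remain the same. For a path $z$ put
\[
\Omega(z)=\max_{0\leq a<M}\ \max_{k_a<l\leq k_{a+1}}|g_l(z_l)-g_{k_{a+1}}(z_{k_{a+1}})|.
\]
Rounding stopping times upwards gives
\[
0\leq U_0-U_0^\circ\leq\E[\Omega(Z)],\qquad0\leq\widehat U_0-\widehat U_0^\circ\leq\Q[\Omega(Y)].
\]
The value functions $\varphi_a$ of the true coarse problem satisfy $\varphi_M=g_L$ and $\varphi_a=\max\{g_{k_a},P^{k_{a+1}-k_a}\varphi_{a+1}\}$. So they are $1$-Lipschitz and bounded by $1$. Put
\[
\mathcal{R}_a=\Bigl|\Q[\varphi_{a+1}(Y_{k_{a+1}})|I_{k_a}]-(P^{k_{a+1}-k_a}\varphi_{a+1})(Y_{k_a})\Bigr|.
\]
Let $\mathcal{D}_a$ be the absolute difference between $\varphi_a(Y_{k_a})$ and the coarse Snell envelope under $\Q$ at date $k_a$. Comparing the two backward recursions gives $\mathcal{D}_M=0$ and $\mathcal{D}_a\leq\Q[\mathcal{D}_{a+1}|I_{k_a}]+\mathcal{R}_a$. Hence $|\widehat U_0^\circ-U_0^\circ|\leq\sum_a\Q[\mathcal{R}_a]$, and
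\begin{equation}
\E\bigl[|\widehat U_0-U_0|\bigr]\leq2\,\E[\Omega(Z)]+\sum_{a=0}^{M-1}\E[\mathcal{R}_a]. \label{eq:total}
\end{equation}

\emph{Step 3: passage to the limit.} It suffices to show that the error tends to zero along every sequence of pairs $(L,N)$ with $N/\kappa_L\to\infty$. By passing to subsequences we may assume that $L$ is constant or that $L\to\infty$.

Suppose first that $L$ is constant, so that $N\to\infty$. Take $k_a=a$, which makes $\Omega=0$, and use \eqref{eq:block} with $n=0$. By \eqref{eq:pair} and exchangeability of the trajectories,
\[
\E[\pi_{k,k+1}]=\E\Bigl[\sum_j(w^k_{1j})^2\Bigr]=\E\Bigl[\int a_1^2\sum_jp_j\Bigr]=\E[\beta_{11}]=\E[w^k_{11}].
\]
Given the first trajectory, the denominator of $w^k_{11}$ contains $N-1$ i.i.d.\ positive terms. So $w^k_{11}\to0$ almost surely and in mean, and \eqref{eq:total} tends to zero.

Suppose now that $L\to\infty$, so that $\delta\to0$. Fix $M$, and take $k_a=\lfloor aL/M\rfloor$ and $n=\lceil L\sqrt\delta\,\rceil$. Then $nh\to0$ and $\delta/(nh)\to0$. In particular $k_a+n<k_{a+1}$ for all $a<M$ when $L$ is large. Proposition~\ref{prop:block} gives $\E[\mathcal{R}_a]\to0$ for each $a$. By \eqref{eq:total},
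\[
\limsup\E\bigl[|\widehat U_0-U_0|\bigr]\leq2\,\E\Bigl[\max_{|t-t'|\leq2/M}|g(t,X_t)-g(t',X_{t'})|\Bigr].
\]
The right-hand side tends to zero as $M\to\infty$.

\subsection{Proof of Proposition~\ref{prop:switch}}

Put $k=\lceil tL\rceil$. By \eqref{eq:Q} and exchangeability,
\begin{equation}
\Prob(B_t)=\E\Bigl[1-\prod_{l=k}^{L-1}w^l_{11}\Bigr]\leq\E\Bigl[\min\Bigl\{1,\ \sum_{l=k}^{L-1}\sum_{j\neq1}w^l_{j1}\Bigr\}\Bigr]. \label{eq:Bt}
\end{equation}
For $d\geq3$, \eqref{eq:diag} bounds this by $CNL^{1-d/2}(1-t)t^{-d/2}$. We may thus take $\omega_d(t)=C(1-t)t^{-d/2}$.

Let $d\leq2$ and $r=h^{1/4}$. Let $\widetilde X$ be the difference of two independent standard Brownian motions, and put $\alpha_r=\Prob(\min_{t\leq s\leq1}|\widetilde X_s|\leq r)$. In \eqref{eq:Bt}, separate the event that $|Z^{(j)}_l-Z^{(1)}_l|\leq r$ for some $j\neq1$ and $l\geq k$. It has probability at most $N\alpha_r$. On its complement we may multiply each $w^l_{j1}$ by the $\G_l$-measurable indicator of $|Z^{(j)}_l-Z^{(1)}_l|>r$. Then \eqref{eq:beta} gives
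\[
\Prob(B_t)\leq N\alpha_r+NL\,e^{-\sqrt L/8}.
\]
The second term tends to zero, because $N=O(\log L)$.

For $d=1$, $\alpha_r$ tends to the probability that $\widetilde X$ has a zero in $[t,1]$. By the arcsine law this is $\omega_1(t)\defeq(2/\pi)\arccos\sqrt t$.

For $d=2$, the density of $\widetilde X_s$ is at most $1/(4\pi s)$. So the expected time spent by $\widetilde X$ in the disc $\{|x|\leq r\}$ during $[t,2-t]$ is at most $(1-t)r^2/(2t)$. Started from any point of the disc, the expected time spent there during the next $1-t$ time units is, for small $r$, at least
\[
\int_{r^2}^{1-t}\frac{\pi r^2}{4\pi s}\,e^{-r^2/s}\,ds\geq\frac{r^2}{4e}\log\frac{1-t}{r^2}.
\]
The strong Markov property at the first visit to the disc after time $t$ now gives
\[
\alpha_r\leq\frac{2e(1-t)}{t\,\log\bigl((1-t)\sqrt L\bigr)}.
\]
So we may take $\omega_2(t)=4e(1-t)/t$.

\subsection{Proof of Theorem~\ref{thm:cont}}

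Rounding stopping times up to the grid and using dominated convergence shows that $U_0\to U_0^\star$ as $L\to\infty$. Hence (i) follows from Theorem~\ref{thm:discr}.

For (ii) and (iii), fix $t\in(0,1)$ and put $k=\lceil tL\rceil$. For a path $z$ write
\[
M_k(z)=\max_{k\leq l\leq L}g_l(z_l),\qquad\Omega_k(z)=M_k(z)-\min_{k\leq l\leq L}g_l(z_l).
\]
Let $\sigma$ be the first date in $\{k,\ldots,L\}$ at which $g_l(Z_l^{(I_k)})$ attains its maximum over these dates. Given the mesh, $\sigma$ is a function of $I_k$ and $\sigma\geq k$. So it is admissible in \eqref{eq:rep}. Outside $B_t$ we have $g_\sigma(Y_\sigma)=M_k(Y)$. Therefore
\begin{equation}
\Q[M_k(Y)]-\Q[\Omega_k(Y)1_{B_t}]\leq\widehat U_0\leq\Q[M_0(Y)]. \label{eq:sandwich}
\end{equation}

\emph{Part (ii).} The average of the pathwise maxima changes in $L^1$ by at most $\|g-g'\|_\ast$ when $g$ is replaced by $g'$. As in the proof of Theorem~\ref{thm:discr} we may thus assume that $|g|\leq1$. Since $I_L$ is uniform under $\Q$, this average equals $\Q[M_0(Z^{(I_L)})]$. Both $Y$ and $Z^{(I_L)}$ have the law of $Z$, and outside $B_t$ they agree from date $k$ on. So \eqref{eq:sandwich} gives
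\[
\E\bigl|\widehat U_0-\Q[M_0(Z^{(I_L)})]\bigr|\leq4\,\Prob(B_t)+2\,\E[M_0(Z)-M_k(Z)].
\]
The first term tends to zero by Proposition~\ref{prop:switch} with $\lambda=0$. The second tends to
\[
2\,\E\Bigl[\max_{0\leq s\leq1}g(s,X_s)-\max_{t\leq s\leq1}g(s,X_s)\Bigr],
\]
which vanishes as $t\searrow0$. Since $\E[M_0(Z)]\to U_0^{\max}$, this proves (ii).

\emph{Part (iii).} Here $g(s,X_s)$ is a one-dimensional Brownian motion, so $U_0^\star=0$. The reflection principle gives $\E[M_k(Z)]\to\sqrt{2(1-t)/\pi}$, and Doob's inequality gives $\E[\Omega_k(Z)^2]\leq16(1-t)$. Let $\lambda$ be a bound for $N/\kappa_L$. By \eqref{eq:sandwich}, the Cauchy--Schwarz inequality and Proposition~\ref{prop:switch},
\[
\liminf\E[\widehat U_0]\geq\sqrt{1-t}\,\Bigl(\sqrt{2/\pi}-4\sqrt{\lambda\,\omega_d(t)}\Bigr).
\]
This is positive for $t$ close to $1$.

Finally, if $N/\kappa_L$ does not tend to infinity, it is bounded along a subsequence, to which (iii) applies. Together with (i) this gives the last assertion.

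\end{document}
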